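\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE\bf A Short Boundedness Proof for a Stochastic SLAM Observer\\
with Features at Bounded Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given that the stochastic observer of Tawhid, Ludher,
and Hashim for simultaneous localization and mapping (SLAM) has
semi-globally uniformly ultimately bounded errors. It covers all
positive design parameters, and it assumes that the features are fixed,
or move with bounded speed, within a bounded range of the vehicle. The
covariance estimate is treated as an adaptive high gain, which reduces
the argument to one completed square and a scalar Lyapunov inequality.
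The bound on the range is not written in the original theorem. A
counterexample with fixed features and bounded vehicle speed shows that
the theorem is false without it.
\end{abstract}

\section{Introduction}

A vehicle in an unknown environment has to estimate its own pose and the
positions of nearby features at the same time. This task, known as
simultaneous localization and mapping (SLAM) \cite{durrant}, evolves on
the Lie group $\mathbb{SLAM}_n(3)$. Inexpensive velocity sensors are
both biased and noisy, so a basic requirement on a SLAM observer is that
its errors stay bounded under such measurements.

Deterministic observers that account for constant velocity bias were
developed in \cite{zlotnik,hashimLetter}. Random noise was included in
\cite{hashimAST}, with the help of an inertial measurement unit. Tawhid,
Ludher, and Hashim \cite{source} then proposed a stochastic observer
that needs only velocity and feature measurements. Their main result
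\cite[Theorem~1]{source} states that its closed-loop errors are
semi-globally uniformly ultimately bounded (SGUUB). Their proof, the
only one known to the present author, estimates the Hessian term of a
weighted quartic function, matches the resulting terms with those of the
observer, assembles a block matrix, and invokes a stability lemma
attributed to \cite{deng}.

The present paper proves this conclusion for the same observer, with
features of bounded range and speed, by a simpler route. The covariance
estimate is a feedback gain that grows with the error. It therefore
dominates every term with bounded coefficients, and such terms need not
be computed or cancelled. Only the pose correction requires a
calculation, which is a completed square. The range condition is absent
from the statement in \cite{source}, but it cannot be omitted: a
trajectory is constructed that meets all the printed hypotheses and has
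unbounded error.

The tools are classical. Letting an adaptive gain with leakage dominate
unknown couplings, and centering its square at a large constant, is a
device of adaptive control \cite{ioannou,gavel}. Quartic Lyapunov
functions are standard for noise of unknown covariance \cite{deng}, and
the non-explosion argument is Khasminskii's \cite{khas}. The
contributions here are the reduction of the observer to that setting and
the counterexample.

Section~\ref{sec:problem} describes the model.
Section~\ref{sec:observer} recalls the observer and contains the whole
proof. Section~\ref{sec:counter} gives the counterexample, on which the
proof does not depend. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

\begin{tabular}{ll}
\textbf{Notation} & \\
$\mathbf I_n$ & $n$-by-$n$ identity\\
$\|\cdot\|$ & Euclidean or Frobenius norm\\
$\lambda_{\min}(\cdot)$ & least eigenvalue\\
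$\mathbb P$, $\mathbb E$ & probability, expectation\\
$\mathcal LF$ & It\^o drift of a process $F$
\end{tabular}

\subsection{Preliminaries}

A pose consists of a rotation matrix $R\in\mathbb{SO}(3)$ and a position
$P\in\mathbb R^3$. For $u\in\mathbb R^3$, the matrix $[u]_\times$ is
defined by $[u]_\times w=u\times w$. Thus
${\rm Tr}\{[u]_\times^2\}=-2\|u\|^2$.

\subsection{Dynamics and Measurements}

The vehicle and the features $p_1,\ldots,p_n\in\mathbb R^3$ obey
\begin{equation}
\dot R=R[\Omega]_\times,\qquad \dot P=RV,\qquad \dot p_i=Rv_i,
\label{eq:true}
\end{equation}
where $\Omega$, $V$, and $v_i$ are locally bounded measurable functions
of time. The feature measurements are
\begin{equation}
y_i=R^\top(p_i-P).\label{eq:y}
\end{equation}
Feature bias and noise are mentioned in \cite{source}, but the error
identity \cite[(16)]{source} assumed in its theorem sets them to zero.

\begin{assum}\label{as:range}
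There is $\rho<\infty$ such that $\|y_i(t)\|\le\rho$ and
$\|v_i(t)\|\le\rho$ for all $i$ and $t$.
\end{assum}

The number $\rho$ is arbitrary and is not known to the observer. The
error equation in \cite{source} is that of fixed features, $v_i=0$, so
the second bound only widens the setting. The first bound holds for any
sensor of finite range, and for the circular path simulated in
\cite{source}.

\subsection{Dynamics in Stochastic Sense}

The measured velocities satisfy
\begin{equation}
\begin{aligned}
\Omega_m\,dt&=(\Omega+b_\Omega)\,dt+\mathcal Q_\Omega\,d\beta_\Omega,\\
V_m\,dt&=(V+b_V)\,dt+\mathcal Q_V\,d\beta_V.
\end{aligned}\label{eq:meas}
\end{equation}
Here $b=(b_\Omega,b_V)\in\mathbb R^6$ is constant,
$\beta=(\beta_\Omega,\beta_V)$ is a standard Brownian motion in
$\mathbb R^6$, and $\mathcal Q={\rm diag}(\mathcal Q_\Omega,\mathcal Q_V)$
is a bounded, measurable, diagonal function of time. The covariance
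bound $\sigma$ is the entrywise maximum of the diagonals of
$\mathcal Q_\Omega^2$ and $\mathcal Q_V^2$; only its boundedness is
used. Eliminating $\Omega$ and $V$ between \eqref{eq:true} and
\eqref{eq:meas} gives the stochastic dynamics \cite[(8)--(10)]{source}.
Noise in an attitude equation is read in the Stratonovich sense, which
keeps the attitude in $\mathbb{SO}(3)$.

\section{Stochastic Observer Analysis}\label{sec:observer}

Hats denote estimates. The closed-loop error signals are those that make
up the vector $\tilde Y$ bounded in \cite{source}:
\begin{equation}
e_i=\hat p_i-\hat Ry_i-\hat P,\quad
\tilde b=b-\hat b,\quad \tilde\sigma=\sigma-\hat\sigma.
\label{eq:errors}
\end{equation}
Write $e=(e_1,\ldots,e_n)$ and $X=(e,\tilde b,\tilde\sigma)$.

\begin{defn}
(Cf.\ \cite[Definition~3]{hashimAST}.) The error $X$ is SGUUB if, for
every compact set of initial errors $X(t_0)$, there are $\kappa$ and $T$
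such that $\mathbb E\|X(t)\|<\kappa$ for all $t>t_0+T$.
\end{defn}

Put $z_i=\hat Ry_i$ and
\begin{gather*}
\bar e=\sum_i e_i,\qquad S=\sum_i(z_i+\hat p_i)\times e_i,\\
\varphi=5\gamma_\sigma\sum_i\frac{\|e_i\|^4}{\alpha_i^2},\qquad
k=k_\sigma\gamma_\sigma,\\
K_i=k_p+\frac{5}{\alpha_i}\hat\sigma
+\frac{3}{\varrho\alpha_i}\bigl(1+2\|\hat p_i\|^2\bigr)^2.
\end{gather*}
In this notation the observer \cite[(21)--(25)]{source} is
\begin{align}
\dot{\hat R}&=\hat R[\Omega_m-\hat b_\Omega-W_\Omega]_\times,
\label{eq:Rhat}\\
\dot{\hat P}&=\hat R(V_m-\hat b_V-W_V),\qquad
\dot{\hat p}_i=-K_ie_i,\label{eq:Phat}\\
W_\Omega&=-k_w\hat R^\top S,\quad
W_V=k_w\hat R^\top(\hat P\times S-\bar e),\label{eq:W}\\
\dot{\hat b}&=-\sum_i\frac{\Gamma}{\alpha_i}
\begin{bmatrix}\hat R^\top[z_i+\hat p_i-\hat P]_\times e_i\\
\hat R^\top e_i\end{bmatrix}-k_b\Gamma\hat b,\label{eq:bhat}\\
\dot{\hat\sigma}&=\varphi-k\hat\sigma.\label{eq:shat}
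\end{align}
In \cite{source}, $\hat\sigma$ is used both as a scalar and as a vector.
Either reading is allowed here. For a vector, scalars are added to each
entry and $K_ie_i$ is the entrywise product. The gain $\Gamma$ may be a
positive scalar or a symmetric positive definite matrix.

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:true}--\eqref{eq:meas} under
Assumption~\ref{as:range}, with the observer
\eqref{eq:Rhat}--\eqref{eq:shat}. Let $k_\sigma$, $\gamma_\sigma$,
$k_b$, $k_w$, $\Gamma$, $\varrho$, and $\alpha_i$ be positive, and let
$k_p\in\mathbb R$. Every initial estimate gives a unique solution for
all $t\ge0$, and $N=\|e\|^4+\|\tilde b\|^4+\|\tilde\sigma\|^2$ satisfies
\begin{equation}
\mathbb E[N(t)]\le CN(0)\exp(-\lambda t)+C,\label{eq:main}
\end{equation}
where $\lambda=\min\{k_b\lambda_{\min}(\Gamma),k_\sigma\gamma_\sigma\}$.
The constant $C$ depends only on $n$, $\rho$, $\|b\|$,
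$\sup\|\mathcal Q\|$, the design parameters, and a lower bound for the
entries of $\hat\sigma(0)$. In particular, the closed-loop error signals
\eqref{eq:errors} are SGUUB.
\end{thm}

\textbf{Proof.} Below, $C$ is a positive constant with the stated
dependence that may change from line to line. The coefficients of the
observer are locally Lipschitz, so a unique solution exists up to a
possible explosion time.

\emph{Error dynamics.} Since $\dot y_i=-\Omega\times y_i+v_i-V$, the
velocities $\Omega$ and $V$ cancel when $e_i$ is differentiated. In
It\^o form, with $W=(W_\Omega,W_V)$,
\begin{equation}
de_i=\bigl(-K_ie_i+G_i(\tilde b-W)-h_i\bigr)dt+G_i\mathcal Q\,d\beta,
\label{eq:de}
\end{equation}
where
\begin{align*}
G_i&=\hat R\begin{bmatrix}[y_i]_\times&-\mathbf I_3\end{bmatrix},\\
h_i&=\hat Rv_i+\tfrac12\hat R
\bigl(\mathcal Q_\Omega^2-{\rm Tr}\{\mathcal Q_\Omega^2\}\mathbf I_3\bigr)y_i.
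\end{align*}
The last term is the Stratonovich correction. Both $G_i$ and $h_i$ are
bounded by Assumption~\ref{as:range}.

The estimates $\hat P$ and $\hat p_i$ need not be bounded, but they are
removed by substituting $\hat p_i=z_i+\hat P+e_i$. In \eqref{eq:bhat}
this gives $[z_i+\hat p_i-\hat P]_\times e_i=2z_i\times e_i$. Hence,
with $\mu=k_b\lambda_{\min}(\Gamma)$,
\begin{equation}
\tilde b^\top\dot{\tilde b}\le-\mu\|\tilde b\|^2
+C(\|b\|+\|e\|)\|\tilde b\|.\label{eq:bias}
\end{equation}
It also gives $S=2A+\hat P\times\bar e$, where $A=\sum_iz_i\times e_i$.
By \eqref{eq:W} and the scalar triple product,
\begin{align}
-\sum_ie_i^\top G_iW
&=-k_wS^\top(A+\hat P\times\bar e)-k_w\|\bar e\|^2\nonumber\\
&\le-k_wS^\top(S-A)\nonumber\\
&\le\tfrac14k_w\|A\|^2\le C\|e\|^2.\label{eq:square}
\end{align}

\emph{Lyapunov inequality.} Define the scalar $s\ge0$ by
\[
\dot s=\varphi-ks,\qquad s(0)=0.
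\]
Then $\hat\sigma=s+\hat\sigma(0)\exp(-kt)$, so $K_i\ge as-C$ with
$a=5/\max_i\alpha_i$. Let $U=\|e\|^2+\|\tilde b\|^2$. From
\eqref{eq:de}--\eqref{eq:square} and Young's inequality,
\begin{align*}
\mathcal LU&\le-2as\|e\|^2-2\mu\|\tilde b\|^2\\
&\qquad+C(1+\|e\|)(1+\|e\|+\|\tilde b\|)\\
&\le-\mu U+C(1+\|e\|^2)-2as\|e\|^2.
\end{align*}
The quadratic variation of $U$ grows at the rate
$4\|\sum_i\mathcal QG_i^\top e_i\|^2\le CU$. It\^o's formula,
$U\ge\|e\|^2$, and Young's inequality now give
\begin{align}
\mathcal L(U^2)&\le-2\mu U^2+C(1+\|e\|^2)U-4as\|e\|^4\nonumber\\
&\le-\mu U^2+C+(C-4as)\|e\|^4\nonumber\\
&\le-\mu U^2+C-2c(s-m)\varphi.\label{eq:U2}
\end{align}
In the last line, $c_1\|e\|^4\le\varphi\le c_2\|e\|^4$ for constants
$c_1,c_2>0$, and one takes $c=2a/c_2$ and $m=C/(2cc_1)$. The final term
of \eqref{eq:U2} is cancelled by choosing
\[
F=U^2+c(s-m)^2.
\]
Indeed, since $-2s(s-m)\le m^2-(s-m)^2$,
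\begin{equation}
\mathcal LF\le-\mu U^2+C-2cks(s-m)\le-\lambda F+\eta,\label{eq:LF}
\end{equation}
where $\eta=C+ckm^2$.

\emph{Integration.} The term $\hat P\times S$ in \eqref{eq:W} is
orthogonal to $\hat P$. Thus $H=1+F+\|\hat P\|^2$ satisfies
$\mathcal LH\le C_TH$ on each interval $[0,T]$, for some constant $C_T$.
If $\tau_j$ is the first time that $H\ge j$, Gronwall's inequality gives
\[
j\,\mathbb P\{\tau_j\le T\}\le\mathbb E[H(T\wedge\tau_j)]
\le H(0)\exp(C_TT).
\]
A bound on $H$ bounds the whole observer state, so there is no
explosion. Apply It\^o's formula to $\exp(\lambda t)F$ up to $\tau_j$.
Then \eqref{eq:LF} and Fatou's lemma yield
\[
\mathbb E[F(t)]\le F(0)\exp(-\lambda t)+\eta/\lambda.
\]
This proves \eqref{eq:main}, because $F(0)\le2N(0)+C$ and
$N(t)\le C(1+F(t)+N(0)\exp(-2kt))$. The constants do not depend on the
initial time and are uniform over compact sets of initial errors, so the
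errors are SGUUB. \hfill$\blacksquare$

\begin{rem}
For $\hat\sigma(0)\ge0$ the constant in \eqref{eq:main} is independent
of the initial state, so the bound is global. The non-collinearity
assumption of \cite{source} is not used, and the $\varrho$-term of $K_i$
enters only through its sign. The correction in $h_i$, which
\cite{source} omits, enters only through its boundedness. The bias cross
terms are dominated rather than cancelled. This matters because in
\cite[(29)]{source} they are cubic in $e_i$, whereas \eqref{eq:bhat}
supplies terms linear in $e_i$.
\end{rem}

\section{Counterexample at Unbounded Range}\label{sec:counter}

Angular velocity noise enters \eqref{eq:de} multiplied by $y_i$. The
following example exploits this. It satisfies every hypothesis printed
in \cite[Theorem~1]{source}, and it shows that a bound on the velocities
cannot replace the bound on the range.

\begin{prop}
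Let the fixed features $p_1,p_2,p_3$ be the standard basis of
$\mathbb R^3$. Let $R\equiv\mathbf I_3$, $P(0)=0$, $b=0$, and
$\hat\sigma(0)=0$, with the other initial estimates arbitrary. Fix
positive design parameters, with $k_p$ sufficiently large in terms of
the others. There are a continuous velocity with $\|V\|\le1$, a noise
level $\mathcal Q=q(t)\mathbf I_6$ with $0<q\le1$, and times
$t_j\to\infty$, all deterministic, such that
\[
\mathbb P\{\|e_1(t_j)\|>j\}>1/2,\qquad j=1,2,\ldots
\]
In particular, the errors are not SGUUB.
\end{prop}

\textbf{Proof.} The range is bounded on bounded time intervals, so all
solutions below exist by Theorem~\ref{thm:main}. Put
$Z=(\hat p_1,\hat p_2,\hat p_3,\hat b,\hat\sigma)$, and call a state
\emph{$B$-bounded} if $\|Z\|+\|e\|<B$.

\emph{Step 1: a burst of noise far from the features.} Let the vehicle
rest at $(1-L)p_1$, so that $y_1=Lp_1$. Start from a $B$-bounded state
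and take $q=1$ on $[0,\delta]$, where $\delta=L^{-7/4}$. The claim is
that $\|e_1(\delta)\|\to\infty$ in probability as $L\to\infty$,
uniformly over such states.

Set $x=\hat R^\top\hat P$ and $r=x+Lp_1$, so that
\begin{equation}
e_i=\hat p_i-\hat R(r+p_i-p_1),\qquad\|r(0)\|<B.\label{eq:er}
\end{equation}
By \eqref{eq:W}, $x\times W_\Omega+W_V=-k_w\hat R^\top\bar e$. Hence
\eqref{eq:Rhat} and \eqref{eq:Phat} give, in It\^o form,
\begin{align*}
dr={}&\bigl(x\times\tilde b_\Omega+\tilde b_V
+k_w\hat R^\top\bar e-x\bigr)dt\\
&+(r-Lp_1)\times d\beta_\Omega+d\beta_V.
\end{align*}
Let $\tau$ be the first time that $\|Z\|\ge B+1$ or $\|r\|\ge L^{1/4}$,
capped at $\delta$. Up to $\tau$ one has $e=O(L^{1/4})$ and
$\dot Z=O(L^{5/4})$, and the drift of $r$ is $O(L)$. Therefore
\begin{align*}
Z(\tau)&=Z(0)+O(L^{-1/2}),\\
r(\tau)&=r(0)-Lp_1\times\beta_\Omega(\tau)+\xi,
\end{align*}
where $\mathbb E\|\xi\|^2=O(L^2\delta^2+L^{1/2}\delta)=o(1)$ by the
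It\^o isometry. In particular $\mathbb E\|r(\tau)\|^2=O(L^{1/4})$, and
Chebyshev's inequality gives $\mathbb P\{\tau<\delta\}=O(L^{-1/4})$.
The vector $Lp_1\times\beta_\Omega(\delta)$ is $L^{1/8}$ times a
standard planar Gaussian. Since $\|e_1\|\ge\|r\|-\|Z\|$ by
\eqref{eq:er}, the claim follows.

\emph{Step 2: waiting at the origin.} Let the vehicle rest at $P=0$
with $q=0$, starting from any state with $\hat\sigma\ge0$. Then
$\|y_i\|=1$, $h_i=0$, and $K_i\ge k_p$. By
\eqref{eq:de}--\eqref{eq:square},
\[
\dot U\le-2k_p\|e\|^2-2\mu\|\tilde b\|^2+C\|e\|(\|e\|+\|\tilde b\|),
\]
with $C$ independent of $k_p$. For large $k_p$ this gives
$\dot U\le-\mu U$. Thus $e$ and $\hat b$ decay exponentially, and
$\hat\sigma\to0$. The growth rate of $\|\hat P\|$ is at most
$\|\hat b_V\|+k_w\|\bar e\|$, which is integrable, so $Z$ stays bounded.

\emph{Step 3: the $j$th excursion.} Suppose that the vehicle is at the
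origin and the observer is in the random state left by the earlier
excursions. Choose $B$ so that, in the evolution of Step~2,
$\sup_t\|Z\|\le B-1$ with probability greater than $3/4$. By Step~1,
choose $L\ge2$ so that the burst produces $\|e_1\|>j$ with probability
greater than $3/4$ from every $B$-bounded state.

Fix a drive from rest at the origin to rest at $(1-L)p_1$, with $V$
continuous and $\|V\|\le1$. For $q=0$, the observer state on arrival is
a continuous function of the state on departure. On the compact set
\[
\{e=0,\ \hat b=0,\ \hat\sigma=0,\ \|Z\|\le B-1\}
\]
the drive leaves $e$ and $Z$ unchanged. By Step~2, the state approaches
this set during the wait, with probability greater than $3/4$. After a
sufficiently long wait, the state on arrival is therefore $B$-bounded
with probability greater than $3/4$.

Now replace $q=0$ during this wait and drive by $q=\varepsilon$. As
$\varepsilon\to0$, the state on arrival converges in probability to the
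noise-free one. To see this, condition on the initial state, stop on
leaving a compact neighborhood of the noise-free path, and apply the
inequalities of Doob and Gronwall. Since $B$-boundedness is an open
condition, its probability still exceeds $3/4$ for some
$\varepsilon\in(0,1]$.

Apply the burst on arrival and let $t_j$ be the time at which it ends.
By the Markov property, $\mathbb P\{\|e_1(t_j)\|>j\}>9/16$. Drive back
to the origin with $q=1$ and repeat for $j+1$. Every excursion takes at
least one unit of time, so $t_j\to\infty$. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

For features of bounded range and speed, the errors $e$, $\tilde b$, and
$\tilde\sigma$ of the observer in \cite{source} have been shown to be
SGUUB for all positive design parameters, with an explicit decay rate.
After one square is completed, the function
$(\|e\|^2+\|\tilde b\|^2)^2+c(s-m)^2$ yields the bound directly. The
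range condition, which the original statement does not list, cannot be
dropped even for fixed features and bounded velocities.

\end{document}
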